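# When Softmax Holds at the Top: An Extremal Types Theorem for Embeddings with Gaussian Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

The correct top-1 link for a large set of negatives depends on the extreme value type of their scores. We show that, for a Gaussian anchor, this type is governed by the geometry of the two hardest negatives. Draw $K\to\infty$ negatives independently from an arbitrary distribution on a sphere of arbitrary dimension, and score them against an isotropic Gaussian anchor. If the cosine between the two hardest negatives is asymptotically at most $\rho<1$, the rescaled score tail is asymptotically a mixture of exponentials with rates in $[1,1/(1-\rho)]$. This class of mixtures cannot be reduced. It follows that every large bank of unit vectors with pairwise cosines at most $\rho$ has an asymptotically Gumbel tail at all but a vanishing fraction of batch sizes, counted on a logarithmic scale. At those sizes, softmax is the limiting top-1 law for score offsets on the scale of the winning margin. Conversely, for any distribution of negatives, a Weibull or Fréchet limit forces the two hardest negatives to merge. The mixture theorem extends, with a wider interval of rates, to an arbitrary anchor plus Gaussian noise, provided no candidate dominates.

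## 1 Introduction

The softmax in InfoNCE (van den Oord et al., 2018) is a model for which of many candidates wins. Erol et al. (2026) examine this model through extreme value theory. They pair each of the three classical tail types with a link function: Gumbel with softmax, Fréchet with a power link, and Weibull with an endpoint shortfall link. They observe that bounded cosines need not have a Weibull tail, and they choose between links using batch statistics. Their theory treats utilities as independent and takes the tail type as given.

In an embedding model, however, all scores are inner products with the same anchor. They can be strongly correlated, and their tail is determined by how the negatives are arranged on the sphere. One would like to know which arrangements make softmax correct and which make it fail. Since learned embeddings have no prescribed structure, the answer should cover every arrangement.

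We give such an answer for Gaussian anchors and independently sampled negatives. With an isotropic anchor, **a non-Gumbel limit requires the hardest negatives to be near-duplicates of each other**. When their cosine stays below a constant $\rho<1$, the tail is asymptotically a mixture of exponentials whose rates differ by a factor of at most $1/(1-\rho)$. At almost all batch sizes a single rate remains.

Earlier limit theorems for Gaussian extremes assume more structure. Berman (1964) requires correlations to decay faster than $1/\log n$, and Isaev et al. (2021) use conditions of the same kind for general arrays. Mittal and Ylvisaker (1975) and Li and Muirhead (2026) treat stationary processes with slower decay. Heiny et al. (2026) analyze a particular field with constant correlations. These works find the law of the maximum. We instead study the tail conditionally on the anchor, centered at its own quantile, and this is what allows a statement with no decay or symmetry assumption. Our result can also be read as a tail counterpart to the theorem that typical projections of high-dimensional data are mixtures of Gaussians (Sudakov, 1978; Diaconis and Freedman, 1984). Sharp tail estimates for such projections are known for special measures, such as those on $\ell_p$ balls (Liao and Ramanan, 2024).

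The proof builds on the idea that invariance under Gaussian perturbations forces exponential intensities (Liggett, 1978; Ruzmaikina and Aizenman, 2005; Biskup and Louidor, 2016). That idea requires independent increments. Arguin and Aizenman (2009) allow correlated increments, but assume invariance under infinitely many entrywise powers of the covariance. Our model supplies only the first power. We show that sampled hard negatives without near-duplicates provide the missing independent component themselves.

The paper makes three contributions. We classify the limiting score tails in the absence of near-duplicates, with sharp constants for isotropic anchors (Theorems 2.4 and 2.5). We prove that, for isotropic anchors, Weibull and Fréchet limits force near-duplicates (Theorem 2.6). Finally, we derive the resulting top-1 link and the range of its temperature (Section 3).

## 2 Revisiting the Tail Trichotomy via Embedding Geometry

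### 2.1 Retrieval as a Random Utility Model

**Definition 2.1 (Embedding utility model).** Let $\mu$ be a probability measure on the unit sphere $S^{d-1}$, and let $s:S^{d-1}\to\mathbb R$ be measurable. Draw $g\sim\mathcal N(0,I_d)$ and, independently, a batch $V_1,\dots,V_K$ of i.i.d. samples from $\mu$. The utility of a vector $v$ is
$$U(v)=s(v)+\langle g,v\rangle .$$
Let $V_{(1)},V_{(2)}$ be the two batch members of highest utility, with ties broken at random, and put $\chi=\langle V_{(1)},V_{(2)}\rangle$. The model is *isotropic* if $s\equiv0$.

The isotropic model ranks candidates by their cosine with a uniformly random anchor. The choice $s(v)=\langle u_0,v\rangle/\sigma$ ranks them by their cosine with $u_0+\sigma g$.

Throughout, we consider a sequence of models indexed by $n$, with $K\to\infty$. The dimension $d$, the measure $\mu$ and the score $s$ may depend on $n$ in any way. We usually omit this index.

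**The rescaled tail.** Given $g$, define the survival function of a negative's utility and its quantiles by
$$\bar F(x)=\mu\{U>x\},\qquad b(k)=\inf\{x:\bar F(x)\le 1/k\}\quad(k>1).$$
Write $b=b(K)$, and let
$$\gamma=\mathbb E\max_{i\le K}\langle g,V_i\rangle,\qquad T_n(x)=K\bar F(b+x/\gamma).$$
Thus $T_n(x)$ is the expected number of negatives, given the anchor, that exceed the threshold $b$ by more than $x/\gamma$. The classical types correspond to the tail shapes $(1+\xi x)^{-1/\xi}$. The Gumbel shape $e^{-x}$ is the case $\xi=0$, Weibull is $\xi<0$, and Fréchet is $\xi>0$. This raises the question that we study:

> *Which tail shapes can an arbitrary embedding distribution produce, and what property of the embeddings selects among them?*

### 2.2 Large-$K$ Behavior without Near-Duplicates

**Assumption 2.2 (No near-duplicates at the top).** There is a constant $\rho\in[0,1)$ such that $\mathbb P(\chi>\rho+\varepsilon)\to0$ for every $\varepsilon>0$.

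For non-isotropic models we also use a polynomial form of the infinitesimality condition of Erol et al. (2026).

**Assumption 2.3 (No dominant candidate).** Let $p_i$ be the probability that candidate $i$ wins, given the batch. There is a constant $c\in(0,1]$ such that $\mathbb P(\max_i p_i>K^{-c})\to0$.

The main example is a *$\rho$-bank*: the uniform measure on $N$ unit vectors whose pairwise cosines are at most $\rho$. Every centered Gaussian vector with unit variances and correlations at most $\rho$ is the utility vector of an isotropic $\rho$-bank. A $\rho$-bank satisfies Assumption 2.2 whenever $K/N\to0$. It then also satisfies Assumption 2.3 if the oscillation of $s$ is at most a small constant times $\sqrt{(1-\rho)\log K}$ (Lemma A.5).

For a probability measure $\Pi$ on $[0,\infty)$, write
$$T_\Pi(x)=\int e^{-\lambda x}\,\Pi(d\lambda).$$

**Theorem 2.4 (Extremal types for embeddings).** *Under Assumption 2.2, $\gamma\to\infty$, and there are probability measures $\Pi_n$, depending on $g$ and supported on $[\lambda_0,\,1/(1-\rho)]$, such that for every $R>0$,*
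$$\sup_{|x|\le R}\big|T_n(x)-T_{\Pi_n}(x)\big|\to0\quad\text{in probability}.$$
*One may take*

- *(a) $\lambda_0=0$ for an arbitrary score $s$;*
- *(b) $\lambda_0=\sqrt c/2$ if Assumption 2.3 also holds;*
- *(c) $\lambda_0=1$ if the model is isotropic.*

The proof is in Appendix B. The theorem does not assume that a limit exists, and it identifies the scale $1/\gamma$.

In cases (b) and (c), the gap $b(2K/\ell)-b(K/\ell)$ lies asymptotically between two multiples of $1/\gamma$ that do not depend on $\ell$. A limit of type $\xi$ would make this gap proportional to $\ell^{-\xi}$. Gumbel is therefore the only classical type that can occur. When $\rho=0$, case (c) gives $T_n(x)\to e^{-x}$, however slowly the cosines vanish.

The next result shows that the class in case (c) is exact.

**Theorem 2.5 (Every mixture occurs).** *Fix $\rho\in(0,1)$, a probability measure $\Pi$ on $[1,1/(1-\rho)]$, and $R,\varepsilon>0$. There is a sequence of isotropic models satisfying Assumption 2.2 for which*
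$$\liminf_n\ \mathbb P\Big(\sup_{|x|\le R}|T_n(x)-T_\Pi(x)|<\varepsilon\Big)>0.$$

The construction is in Appendix C.

### 2.3 Non-Gumbel Limits Require Near-Duplicates

For isotropic anchors we can say what a non-Gumbel limit implies without any assumption on $\mu$.

**Theorem 2.6 (Coalescence of hard negatives).** *Consider any sequence of isotropic models. Suppose there are $\xi\ne0$ and scales $a_n>0$, possibly depending on $g$, such that*
$$K\bar F(b+a_nx)\to(1+\xi x)^{-1/\xi}\quad\text{in probability}$$
*whenever $1+\xi x>0$. Then $\chi\to1$ in probability.*

The proof is in Appendix D. The situation does arise: the uniform measure on a sphere $S^{d-1}$ of fixed dimension $d\ge2$ has $\xi=-2/(d-1)$.

| Cosine of the two hardest negatives | Limiting tail for an isotropic anchor |
|---|---|
| asymptotically at most $0$ | $e^{-x}$ |
| asymptotically at most $\rho<1$ | a mixture of $e^{-\lambda x}$ with $1\le\lambda\le1/(1-\rho)$ |
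| tending to $1$ | the only case that allows a Weibull or Fréchet limit |

## 3 Recovering Softmax at the Extremes

A proper mixture in Theorem 2.4 is a transition between rates, since changing the batch size reweights its components. The rates lie in a bounded interval, so there is room for only a bounded amount of transition.

**Almost all batch sizes are Gumbel.** Measure the distance from an exponential tail at batch size $k$ by
$$\Delta(k)=\inf_{\tau>0}\ \sup_{x\ge0}\big|k\bar F(b(k)+x)-e^{-x/\tau}\big|\in[0,1].$$

**Corollary 3.1 (Bounded total misspecification).** *In case (b) or (c) of Theorem 2.4, for every fixed $W>1$,*
$$\sum_{K/W\le k\le WK}\frac{\Delta(k)}k\le2\log\frac1{\lambda_0(1-\rho)}+o_{\mathbb P}(1).$$
*Consequently, for each fixed $\rho\in[0,1)$, uniformly over isotropic $\rho$-banks of size $N$ in all dimensions,*
$$\frac1{\log N}\sum_{k=2}^N\frac{\mathbb E\,\Delta(k)}k\to0\qquad(N\to\infty).$$

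**The top-1 link.** Now give each candidate a deterministic score offset, as in the additive utility model behind InfoNCE.

**Theorem 3.2 (Softmax universality).** *Assume case (b) or (c) of Theorem 2.4. Let $t_1,\dots,t_K$ be deterministic and uniformly bounded, and let $I$ maximize $U(V_i)+t_i/\gamma$. There are probability measures $\omega_n$ on $[\lambda_0,1/(1-\rho)]$, depending on $g$ and on the offsets, such that*
$$\sum_{i=1}^K\left|\mathbb P(I=i\mid g)-\int\frac{e^{\lambda t_i}}{\sum_je^{\lambda t_j}}\,\omega_n(d\lambda)\right|\to0\quad\text{in probability}.$$
*If also $\Delta(K)\to0$ in probability, then $\omega_n$ can be taken to be a point mass that does not depend on the offsets.*

Both results are proved in Appendix E. For isotropic $\rho$-banks, they show that softmax is the limiting link at almost all batch sizes. At the remaining sizes with $K\to\infty$ and $K/N\to0$, the link is a mixture of softmax laws over temperatures.

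**The temperature.** In case (c), $\gamma\le\sqrt d$ forces $d\to\infty$, and $b/\gamma\to1$ in probability (Lemma A.1). Let $c_*=b/\|g\|$ be the cosine at the threshold. A rate $\lambda$ then corresponds to the temperature $\tau\sim1/(\lambda dc_*)$ on cosine scores. Asymptotically, therefore,
$$\frac{1-\rho}{d\,c_*}\le\tau\le\frac1{d\,c_*}.$$

**Implication for endpoint corrections.** Erol et al. (2026) activate their Weibull correction when negatives are close to the cap $s=1$. Such negatives are close to the anchor, and hence to one another. Theorem 2.6 shows that, for isotropic anchors, this mutual closeness is necessary for a Weibull limit. The cosine between the two hardest negatives is thus a natural additional diagnostic.

## 4 Conclusion

For an isotropic Gaussian anchor and independently sampled negatives, one cosine constrains the extreme value type. If the two hardest negatives stay apart, the limiting tails are mixtures of exponentials on a sharp interval of rates, and softmax is correct at almost all batch sizes. A Weibull or Fréchet limit forces the two hardest negatives to merge.

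The results are asymptotic and give no convergence rate. They concern a given embedding distribution and do not analyze training. They require Gaussian randomness in the anchor, so they do not directly cover the noiseless data anchors in the experiments of Erol et al. (2026). They also leave open the joint law of the top few scores when an entire bank is used without subsampling.

## A Preliminary Estimates

### A.1 Notation and Standard Tools

To break ties, attach to each vector an independent uniform label in $[0,1]$. Order candidates by utility and then by label. We keep the symbols $v$ and $\mu$ for labelled vectors and their law.

Put $m=K\mu$. For $0<L<K$, let $W_L$ be the set of $v$ such that the vectors ranked above $v$ have $m$-mass at most $L$. Let $b_L=b(K/L)$. Then
$$m(W_L)=L,\qquad\{U>b_L\}\subset W_L\subset\{U\ge b_L\}.$$
Every set $\{U>x\}$ or $\{U\ge x\}$ either contains $W_L$ or is contained in it.

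We use the following inequalities (Boucheron et al., 2013). Here $\bar\Phi$ is the standard normal survival function.

- *Poincaré:* $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$.
- *Efron–Stein:* $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$, if $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th one.
- *Sudakov:* $k$ vectors at mutual distance at least $\delta$ satisfy $\mathbb E\max_i\langle g,v_i\rangle\ge c_0\delta\sqrt{\log k}$, with $c_0>0$ universal.
- *Isoperimetry:* the $h$-neighborhood of a set of Gaussian measure $\bar\Phi(z)$ has measure at least $\bar\Phi(z-h)$.

We also use $\bar\Phi(z+h)\le e^{-zh}\bar\Phi(z)$ for $h\ge0$. Finally, for a Borel set $C$ and a unit vector $v$,
$$\mathbb P(g\in C+hv)=\mathbb E\big[\mathbf 1_C(g)\,e^{-h\langle g,v\rangle-h^2/2}\big].\tag{A.1}$$

### A.2 The Height and Separation of the Top

Let $M=\max_i\langle g,V_i\rangle$, and let $\hat\gamma\ge0$ be its expectation given the batch.

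**Lemma A.1 (Concentration).** *We have $\operatorname{Var}M\le1+2\gamma$. If $\gamma\to\infty$, then for every $\varepsilon>0$,*
$$m\{|\langle g,v\rangle|>(1+\varepsilon)\gamma\}\to0\quad\text{in probability}.$$
*If the model is also isotropic, then $b/\gamma\to1$ in probability.*

*Proof.* Given the batch, $M$ has variance at most $1$ by the Poincaré inequality.

Let $\hat\gamma_i$ be $\hat\gamma$ computed without $V_i$. For any $j\ne i$,
$$0\le\hat\gamma-\hat\gamma_i\le\mathbb E_g\langle g,V_i-V_j\rangle_+<1.$$
The sum $\sum_i(\hat\gamma-\hat\gamma_i)$ is the conditional mean of the gap between the two largest values of $\langle g,V_i\rangle$. It is at most the conditional mean of their range, which is $2\hat\gamma$. Efron–Stein now gives $\operatorname{Var}\hat\gamma\le2\gamma$.

If $\gamma\to\infty$, it follows that $M/\gamma\to1$ in probability. Since
$$\mathbb P(M\le x\mid g)=\big(1-m\{\langle g,v\rangle>x\}/K\big)^K,$$
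the mass $m\{\langle g,v\rangle>x\}$ tends in probability to $0$ at $x=(1+\varepsilon)\gamma$ and to $\infty$ at $x=(1-\varepsilon)\gamma$. Together with the symmetry $g\mapsto-g$, this proves the remaining claims. ∎

**Lemma A.2 (Separation).** *Under Assumption 2.2, $\gamma\to\infty$, and for all $L,\varepsilon>0$,*
$$\mathbb E\,m^{\otimes2}\{(v,w)\in W_L^2:\langle v,w\rangle>\rho+\varepsilon\}\to0.$$

*Proof.* Call the displayed set $B$. If one pair of batch members lies in $B$ and all other members lie outside $W_L$, then $\chi>\rho+\varepsilon$. Hence
$$\mathbb P(\chi>\rho+\varepsilon)\ge\binom K2(1-L/K)^{K-2}\,\mathbb E\,\mu^{\otimes2}(B),$$
which proves the second claim.

In particular, with probability tending to one, no pair of batch members lies in $B$. The number of batch members in $W_L$ is binomial with mean $L$. Given $k$, take $L$ large. Then, with probability at least $1/2$ for large $n$, the batch contains $k$ vectors with pairwise cosines at most $(1+\rho)/2$. Sudakov's inequality gives $\liminf\gamma\ge\frac12c_0\sqrt{(1-\rho)\log k}$, and $k$ is arbitrary. ∎

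### A.3 Shifting the Anchor toward a Candidate

Moving $g$ along the winning vector is the device behind the spacing test of Taylor et al. (2016). We use it to bound the tail from both sides.

**Lemma A.3 (Growth below the top).** *Under Assumption 2.2, for all $L,x,D>0$,*
$$\limsup_n\ \mathbb E\min\big\{D,\ m\{U\ge b_L-x/\gamma\}\big\}\le e^{L+x/(1-\rho)}.$$
*In particular, $m\{U\ge b_L-x/\gamma\}$ is tight.*

*Proof.* The minimum equals $m(B)$, where $B=W_D\cap\{U\ge b_L-x/\gamma\}$. Fix $0<\varepsilon<1-\rho$. Let $\mathcal A$ be the event that

- $V_1\in B$ and $V_2,\dots,V_K\notin W_L$;
- $\langle g,V_1\rangle\le(1+\varepsilon)\gamma$;
- every $V_j\in W_D$ with $j\ge2$ satisfies $\langle V_1,V_j\rangle\le\rho+\varepsilon$.

By Lemmas A.1 and A.2, imposing the last two conditions removes probability $o(1/K)$. Therefore
$$K\,\mathbb P(\mathcal A)\ge e^{-L}\,\mathbb E\,m(B)-o(1).$$

Take $h>x/(1-\rho-\varepsilon)$, and replace $g$ by $g+hV_1/\gamma$. This increases $U(V_1)-U(V_j)$ by $h(1-\langle V_1,V_j\rangle)/\gamma\ge0$. On $\mathcal A$, a candidate outside $W_D$ was already below $V_1$ and stays there. A candidate inside $W_D$ had utility at most $b_L$, and $V_1$ gains more than $x/\gamma$ on it. So candidate $1$ wins after the shift.

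Applying (A.1) conditionally on the batch gives
$$\frac1K=\mathbb P(\text{candidate 1 wins})\ge\mathbb P(\mathcal A)\,e^{-h(1+\varepsilon)-h^2/(2\gamma^2)}.$$
Let $n\to\infty$, then $\varepsilon\to0$ and $h\to x/(1-\rho)$. ∎

Write $\Gamma=U(V_{(1)})-U(V_{(2)})$ for the winning margin, and put $\bar\gamma=\max(\gamma,1)$.

**Lemma A.4 (The winning margin).** *Let $h,x>0$.*

1. *In every isotropic model, $\mathbb P\big(\bar\gamma\Gamma\ge h(1-\chi)\big)\ge e^{-h-h^2/2}$.*
2. *For isotropic models with $\gamma\to\infty$, $\limsup\mathbb P(\gamma\Gamma>x)\le e^{-x/2}$.*
3. *The supremum $\eta(x)$ of $\mathbb P(\bar\gamma\Gamma>x)$ over all isotropic models with $K\ge2$ tends to $0$ as $x\to\infty$.*
4. *Under Assumption 2.3, $\limsup\mathbb P(\gamma\Gamma>x)\le e^{-\sqrt c\,x/2}$.*

*Proof.* Given the batch, let $C_i$ be the set of anchors for which candidate $i$ wins.

(1) For $u>0$, the sets $C_i+uV_i\subset C_i$ are disjoint. On their union, $\Gamma\ge u(1-\chi)$. By (A.1) and Jensen's inequality, the union has probability
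$$\mathbb E\,e^{-uM-u^2/2}\ge e^{-u\gamma-u^2/2}.$$
Take $u=h/\bar\gamma$.

(2) Let $u=x/(2\gamma)$. Suppose that $i$ wins, $\Gamma>2u$ and $M\ge(1-\varepsilon)\gamma+u$. Then $g-uV_i$ lies in $C_i$ and has inner product at least $(1-\varepsilon)\gamma$ with $V_i$. By (A.1), summed over $i$, this event has probability at most $e^{-(1-\varepsilon)x/2}$. The condition on $M$ holds with probability tending to one by Lemma A.1.

(3) Otherwise there are models and $x_n\to\infty$ for which $\mathbb P(\bar\gamma\Gamma>x_n)$ stays bounded away from $0$. Along a subsequence, $\gamma$ is bounded or tends to infinity. The first case contradicts $\mathbb E\Gamma\le2\gamma$, and the second contradicts (2).

(4) Let $H_i$ be the set of anchors for which $i$ wins by more than $x/\gamma$. Its $x/(2\gamma)$-neighborhood lies in $C_i$. Write $p_i=\bar\Phi(z_i)$. Isoperimetry gives
$$\mathbb P_g(H_i)\le\bar\Phi\big(z_i+x/(2\gamma)\big)\le p_i\,e^{-z_ix/(2\gamma)}.$$
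We have $\gamma\le\sqrt{2\log K}$. So when $\max_ip_i\le K^{-c}$, every $z_i$ is at least $(1-o(1))\sqrt c\,\gamma$. Sum over $i$. ∎

**Lemma A.5 (Banks).** *A $\rho$-bank with $K/N\to0$ satisfies Assumption 2.2. It also satisfies Assumption 2.3 if $\max s-\min s\le\frac12c_0\sqrt{(1-\rho)\log K}$ on the bank.*

*Proof.* Distinct bank vectors almost surely have distinct utilities. Summing over the rank of the winner in the bank,
$$\mathbb P(V_{(1)}=V_{(2)})\le\binom K2N^{-2}\sum_{j=0}^{N-1}(1-j/N)^{K-2}\le\frac{K^2}{2N^2}+\frac K{2N}\to0.$$

With probability tending to one, the batch contains at least $K/2$ distinct vectors. Sudakov's inequality then gives $\hat\gamma\ge c_0\sqrt{(1-\rho)\log K}$. If $i$ wins, then $M-\langle g,V_i\rangle\le\hat\gamma/2$. This function of $g$ is $2$-Lipschitz with mean $\hat\gamma$, so Gaussian concentration gives $p_i\le e^{-\hat\gamma^2/32}$. ∎

## B Proof of the Extremal Types Theorem

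### B.1 Proof Structure

Let $\mathsf M_n$ be the image of $m$ under $v\mapsto\gamma(U(v)-b)$, so that $T_n(x)=\mathsf M_n(x,\infty)$. Regard $\mathsf M_n$ as a random Radon measure on $(-\infty,+\infty]$, with the vague topology. It is tight by Lemma A.3. Fix a subsequence along which it converges in law to some $\mathsf M$.

It suffices to prove that, almost surely,
$$\mathsf M(x,\infty]=T_\Pi(x)\quad\text{for all }x,\tag{B.1}$$
where $\Pi$ is a probability measure on the stated interval. Indeed, the measures of this form make up a compact set and have no atoms in $\mathbb R$. Vague convergence to any of them is locally uniform convergence of tails. Once every subsequential limit is known to lie in this set, we obtain $\Pi_n$ by choosing a nearly closest element from a countable dense subset.

The proof of (B.1) has four steps.

1. Resampling a small part of the anchor preserves the pool of hard negatives.
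2. The resampled noise acts on this pool as a Gaussian convolution.
3. A measure that is approximately a Gaussian convolution of every variance has a Laplace transform as its density.
4. Shifting the anchor, and the symmetry of the resampling, locate the rates.

### B.2 Resampling the Anchor

Fix $A>0$ and put $\theta=A^2/\gamma^2$, which tends to $0$. Let $(g,g')$ be a pair of standard Gaussian vectors with correlation $\sqrt{1-\theta}$ in each coordinate. Then
$$g'=\sqrt{1-\theta}\,g+\sqrt\theta\,\zeta,\qquad g=\sqrt{1-\theta}\,g'+\sqrt\theta\,\zeta',$$
where $\zeta$ and $\zeta'$ are standard Gaussian, $\zeta$ is independent of $g$, and $\zeta'$ is independent of $g'$. The pair $(g,g')$ is exchangeable. We write $U'$, $W'_L$ and $b'_L$ for the objects built from $g'$.

**Lemma B.1 (Stability of the pool).** *For all $L,\varepsilon>0$,*
$$\lim_{L'\to\infty}\limsup_n\ \mathbb P\big(m(W_L\setminus W'_{L'})>\varepsilon\big)=0.$$

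*Proof.* We have
$$\gamma|U(v)-U'(v)|\le A^2|\langle g,v\rangle|/\gamma+A|\langle\zeta,v\rangle|.$$
Let $E_D=\{v:\gamma|U(v)-U'(v)|>D\}$. By Lemma A.1 and the independence of $\zeta$ and $g$,
$$\limsup_n\ \mathbb E\,m(W_L\cap E_D)\le2L\,\bar\Phi\big((D-2A^2)/A\big).$$
The same bound, with $3L$ in place of $L$, holds for $W'_{3L}$. For large $D$, the following therefore hold with probability as close to one as we wish:
$$m(W_L\cap E_D)\le\varepsilon,\qquad m(W'_{3L}\cap E_D)\le L.$$

On this event, a set of mass at least $2L$ has $U\ge b'_{3L}-D/\gamma$. Hence $b_L\ge b'_{3L}-D/\gamma$, and
$$W_L\setminus E_D\subset\{U'\ge b'_{3L}-2D/\gamma\}.$$
The right side has tight mass by Lemma A.3. For large $L'$ it lies in $W'_{L'}$ with probability as close to one as we wish. ∎

### B.3 Correlated Noise Acts as a Convolution

Let $\mathcal G_\kappa$ be the set of measures $\nu*\mathcal N(0,\kappa)$, where $\nu$ is a finite measure on $\mathbb R$. This set is invariant under translations.

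The next lemma is the central step. It splits the hard negatives into a low-rank part and a nearly orthogonal residual, in the spirit of Dovbysh and Sudakov (1982). It then averages over the residual, as in Sudakov (1978). The absence of near-duplicates keeps the residual from vanishing.

**Lemma B.2 (Smoothing).** *For every $\kappa>0$, the restriction of $\mathsf M$ to $\mathbb R$ lies almost surely in the vague closure of $\mathcal G_\kappa$.*

*Proof.* Choose $\delta>0$ with $1-9\delta^2/2>\rho$, and take $A=\sqrt\kappa/\delta$. Fix $L'$ and an integer $r$, and define
$$\Sigma=\int_{W'_{L'}}vv^\top\,m(dv).$$
This matrix has trace $L'$. Let $P$ project onto its eigenspaces with eigenvalue greater than $L'/r$, and let $Q=I-P$. Then $\operatorname{rank}P\le r$ and $\|Q\Sigma Q\|\le L'/r$. Put
$$G=\{v\in W'_{L'}:\|Qv\|\ge\delta\}.$$
These objects depend only on $g'$.

**Step 1: Almost all of the pool has a residual.** Partition the unit ball of the range of $P$ into at most $J=J(r,\delta)$ cells of diameter at most $\delta$. Two vectors of $W'_{L'}\setminus G$ whose projections lie in the same cell are within distance $3\delta$. By Cauchy–Schwarz,
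$$m(W'_{L'}\setminus G)^2\le J\,m^{\otimes2}\{(v,w)\in(W'_{L'})^2:\langle v,w\rangle\ge1-9\delta^2/2\}.$$
The right side tends to $0$ in probability by Lemma A.2.

**Step 2: The conditional mean is a convolution.** Let $\mathcal F=\sigma(g',P\zeta')$. We can write
$$\gamma U(v)=y(v)+A\langle\zeta',Qv\rangle,$$
where $y(v)$ is $\mathcal F$-measurable. Let $\mathsf N$ be the image of $m|_G$ under $\gamma U$. Its conditional mean is
$$\bar{\mathsf N}=\mathbb E[\mathsf N\mid\mathcal F]=\int_G\mathcal N\big(y(v),A^2\|Qv\|^2\big)\,m(dv).$$
Every variance here is at least $\kappa$, so $\bar{\mathsf N}\in\mathcal G_\kappa$.

**Step 3: The fluctuations are small, uniformly in location.** For $\psi\in C_c^1(\mathbb R)$ and $z\in\mathbb R$, set
$$X(z)=\int\psi(x-z)\,(\mathsf N-\bar{\mathsf N})(dx).$$
Given $\mathcal F$, the gradient of $X(z)$ with respect to $Q\zeta'$ is $A\int_G\psi'(\gamma U(v)-z)\,Qv\,m(dv)$. By Cauchy–Schwarz, its squared norm is at most
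$$A^2\,\|Q\Sigma Q\|\int_G\psi'(\gamma U(v)-z)^2\,m(dv).$$
Apply the Poincaré inequality and integrate over $z$ to obtain
$$\mathbb E\int X(z)^2\,dz\le A^2L'^2\|\psi'\|_2^2/r.$$
The function $X$ is Lipschitz with constant $\Lambda=2L'\|\psi'\|_\infty$. Thus $\sup|X|^3\le\frac32\Lambda\int X^2$, and
$$\mathbb E\sup_z|X(z)|^3\le3A^2L'^3\|\psi'\|_\infty\|\psi'\|_2^2/r.\tag{B.2}$$

**Step 4: Comparison with $\mathsf M_n$.** Suppose that $\psi$ is supported in $[-R,R]$. On the event $\{U\ge b-R/\gamma\}\subset W_L$,
$$\Big|\int\psi\,d\mathsf M_n-\int\psi(x-\gamma b)\,\bar{\mathsf N}(dx)\Big|\le\|\psi\|_\infty\Big(m(W_L\setminus W'_{L'})+m(W'_{L'}\setminus G)\Big)+\sup_z|X(z)|.$$
Given finitely many test functions, first choose $L$ using Lemma A.3. Then choose $L'$ using Lemma B.1, and $r$ using (B.2). By Step 1, for large $n$ all the errors are arbitrarily small with probability arbitrarily close to one.

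The translate of $\bar{\mathsf N}$ belongs to $\mathcal G_\kappa$. Metrize the vague topology on $\mathbb R$ by countably many functions in $C_c^1$. We have shown that the distance from $\mathsf M_n|_{\mathbb R}$ to $\mathcal G_\kappa$ tends to $0$ in probability. This distance is continuous, so it vanishes almost surely for $\mathsf M|_{\mathbb R}$. ∎

### B.4 The Limit Is a Laplace Transform

The following is a form of the representation of positive ancient solutions of the heat equation (Widder, 1963). We include its proof.

**Lemma B.3.** *A Radon measure on $\mathbb R$ that lies in the vague closure of $\mathcal G_k$ for every integer $k\ge1$ has density $\int e^{-\lambda x}\nu(d\lambda)$, for a finite measure $\nu$ on $\mathbb R$.*

*Proof.* Choose one element of each $\mathcal G_k$ so that the sequence converges to the given measure. Expanding the Gaussian kernel, their densities have the form
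$$e^{-x^2/(2k)}\int e^{-\lambda x}\,\nu_k(d\lambda).$$
Their masses on $[-R-1,R+1]$ are bounded in $k$. Since $\int_{-R-1}^{R+1}e^{-\lambda x}dx\ge e^{R|\lambda|}$, we have $\sup_k\int e^{R|\lambda|}\nu_k(d\lambda)<\infty$ for every $R$. A subsequence of $\nu_k$ therefore converges weakly to some $\nu$, with locally uniform convergence of Laplace transforms. ∎

Lemmas B.2 and B.3 apply to $\mathsf M|_{\mathbb R}$, which consequently has no atoms. The inequalities $\mathsf M_n(0,\infty)\le1\le\mathsf M_n[0,\infty)$ then give $\mathsf M(0,\infty]=1$. Finiteness of this mass forces $\nu$ to live on $(0,\infty)$. Hence (B.1) holds with the probability measure
$$\Pi(d\lambda)=\lambda^{-1}\nu(d\lambda)+\mathsf M(\{\infty\})\,\delta_0(d\lambda).$$

### B.5 Locating the Rates

**The upper endpoint.** Take $L=1$ in Lemma A.3, pass to the limit, and let $D\to\infty$. This gives
$$\mathbb E\,T_\Pi(-x)\le e^{1+x/(1-\rho)}\qquad(x>0).$$
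Letting $x\to\infty$ shows that $\Pi$ almost surely has no mass above $1/(1-\rho)$. This proves (a).

**The lower endpoint in (b).** Consider the event that one batch member has utility above $b+x/\gamma$ and all others have utility at most $b$. Given $g$, its probability is
$$T_n(x)\big(1-T_n(0)/K\big)^{K-1}\ge T_n(x)/e.$$
On this event $\gamma\Gamma>x$. Lemma A.4(4) gives $\mathbb E\,T_\Pi(x)\le e^{1-\sqrt c\,x/2}$, so $\Pi$ has no mass below $\sqrt c/2$. This proves (b).

In the isotropic case, the same argument with Lemma A.4(2) shows that
$$\lambda_*:=\min\operatorname{supp}\Pi\ge1/2.$$
To improve this to $1$, we show that a slower rate would make high quantiles drift downward under resampling. The next lemma rules out such a drift.

**Lemma B.4 (No drift).** *For a measurable real function $q$ and $\varepsilon>0$, let*
$$S=\{g:\mathbb P(q(g')\ge q(g)\mid g)\le\varepsilon\}.$$
*Then $\mathbb P(S)\le2\varepsilon$.*

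*Proof.* Because their correlation is nonnegative, $g$ and $g'$ can be realized as conditionally i.i.d. given a third Gaussian vector. By Jensen's inequality and exchangeability,
$$\mathbb P(S)^2\le\mathbb P(g\in S,\ g'\in S)\le2\,\mathbb P\big(g\in S,\ q(g')\ge q(g)\big)\le2\varepsilon\,\mathbb P(S).\qquad∎$$

**The lower endpoint in (c).** Fix $A,R,\varepsilon>0$ and $\ell\in(0,1)$. Let $O=\{U>b-R/\gamma\}$, and define
$$Y_n=\ell^{-1}\,\mathbb E\big[m(O\cap\{U'\ge b_\ell\})\mid g\big],\qquad\mathcal B=\{m(W'_\ell\setminus O)>\ell/2\}.$$
If $b'_\ell\ge b_\ell$, then $W'_\ell\subset\{U'\ge b_\ell\}$. Markov's inequality therefore gives
$$\mathbb P(b'_\ell\ge b_\ell\mid g)\le2Y_n+\mathbb P(\mathcal B\mid g).\tag{B.3}$$

Since $T_\Pi(-R)\ge e^{R/2}$, the set $O$ contains $W_L$ with probability tending to one whenever $L<e^{R/2}$. Apply Lemma B.1 with $g$ and $g'$ exchanged. It shows that $\limsup_n\mathbb P(\mathcal B)\to0$ as $R\to\infty$.

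Because $s\equiv0$, we have $U'=\sqrt{1-\theta}\,U+\sqrt\theta\,\langle\zeta,\cdot\rangle$. Thus
$$Y_n=\frac1\ell\int_{(-R,\infty)}\bar\Phi\left(\frac{\gamma(b_\ell-b)+(1-\sqrt{1-\theta})\,\gamma b-\sqrt{1-\theta}\;y}{A}\right)\mathsf M_n(dy).$$
By Lemma A.1, $(1-\sqrt{1-\theta})\,\gamma b\to A^2/2$ in probability. Jointly with $\mathsf M_n$, the variable $\gamma(b_\ell-b)$ converges in law to the solution $x_\ell$ of $T_\Pi(x_\ell)=\ell$. With $Z$ an independent standard normal variable, $Y_n$ therefore converges in law to a variable bounded above by
$$Y^{(\ell)}=\frac1\ell\,\mathbb E_Z\,T_\Pi\big(x_\ell+A^2/2-AZ\big)=\int e^{-A^2\lambda(1-\lambda)/2}\;\frac{e^{-\lambda x_\ell}\,\Pi(d\lambda)}{\ell}.$$

Apply Lemma B.4 to $q=b_\ell$. By (B.3),
$$\mathbb P(Y_n<\varepsilon/4)\le2\varepsilon+(2/\varepsilon)\,\mathbb P(\mathcal B).$$
Let $n\to\infty$ and then $R\to\infty$. We obtain $\mathbb P(Y^{(\ell)}<\varepsilon/4)\le2\varepsilon$.

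As $\ell\to0$, we have $x_\ell\to\infty$, and the probability measures $e^{-\lambda x_\ell}\Pi(d\lambda)/\ell$ converge to $\delta_{\lambda_*}$. Hence
$$\mathbb P\big(e^{-A^2\lambda_*(1-\lambda_*)/2}<\varepsilon/4\big)\le2\varepsilon.$$
Since $\lambda_*\ge1/2$, letting $A\to\infty$ gives $\mathbb P(\lambda_*<1)\le2\varepsilon$. As $\varepsilon$ is arbitrary, this proves (c) and completes the proof of Theorem 2.4. ∎

## C Proof That Every Mixture Occurs

We superpose two-level random energy models (Derrida, 1985). The stable limits below are the low-temperature fluctuations described by Bovier et al. (2002).

By approximation, we may assume that $\Pi=\sum_{j=1}^J\pi_j\delta_{\lambda_j}$, with $\pi_j>0$ and $1<\lambda_j<1/(1-\rho)$.

**The construction.** Define $\kappa_j\in(0,\sqrt\rho)$ by $\lambda_j=(1-\sqrt\rho\,\kappa_j)/(1-\rho)$. Put
$$N_j=\lceil1/\bar\Phi(\kappa_jn)\rceil,\qquad z_j=\lambda_j\sqrt{1-\rho}\;n,\qquad K=\Big\lfloor\sum_jN_j/\bar\Phi(z_j)\Big\rfloor.$$
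For $j\le J$ and $a\le N_j$, form a family of $N_0$ unit vectors
$$\sqrt\rho\,e_{ja}+\sqrt{1-\rho}\,e_{jai},\qquad i\le N_0,$$
where all the vectors $e_{ja}$ and $e_{jai}$ are orthonormal. Give this family $\mu$-mass proportional to $1/\bar\Phi(z_j)$, spread uniformly over its members.

Choose $N_0=N_0(n)$ so large that $K^2/N_0\to0$. The batch then has no repeated vector with probability tending to one, so Assumption 2.2 holds. By the Glivenko–Cantelli theorem, we can also ensure that replacing the empirical law of $(\langle g,e_{jai}\rangle)_i$ in each family by the normal law changes $K\bar F$ by $o_{\mathbb P}(1)$, uniformly.

**The limit.** Write $\langle g,e_{ja}\rangle=\kappa_jn+Y_{ja}/(\kappa_jn)$. Then
$$K\bar F(n+x/n)=(1+o(1))\sum_{j,a}\frac1{\bar\Phi(z_j)}\,\bar\Phi\left(z_j+\frac{x-\sqrt\rho\,Y_{ja}/\kappa_j}{n\sqrt{1-\rho}}\right)+o_{\mathbb P}(1).$$
The point processes $\{Y_{ja}\}_a$ are independent. Each converges to a Poisson process with intensity $e^{-y}dy$, and each has intensity at most $2e^{-y}$ for large $n$.

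Let $\alpha_j=\lambda_j\sqrt\rho/\kappa_j$, which exceeds $1$. For bounded $x$ and $Y_{ja}$, a summand equals $(1+o(1))\,e^{-\lambda_jx+\alpha_jY_{ja}}$. For $Y_{ja}\le-L$ with $L$ large, it is at most $e^{-\lambda_jx+\alpha_jY_{ja}}$. The terms with $Y_{ja}\le-L$ thus have total expectation $O(\sum_je^{-(\alpha_j-1)L})$.

Consequently, locally uniformly in $x$,
$$K\bar F(n+x/n)\ \Rightarrow\ \sum_jS_je^{-\lambda_jx},$$
where the $S_j$ are independent positive stable variables of index $1/\alpha_j$. Each $S_j$ has support $[0,\infty)$.

It follows that $n(b-n)$ converges jointly to the solution $x_0$ of $\sum_jS_je^{-\lambda_jx_0}=1$. Lemma A.1 then gives $\gamma/n\to1$. Therefore $T_n(x)\Rightarrow\sum_jS_je^{-\lambda_j(x_0+x)}$. With positive probability, all the $S_j$ are arbitrarily close to $\pi_j$, and then $x_0$ is close to $0$. This proves Theorem 2.5. ∎

## D Proof of Coalescence

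The hypothesis of Theorem 2.6 implies that, for each $L>0$,
$$\frac{b_L-b}{a_n}\to\frac{L^{-\xi}-1}{\xi}\quad\text{in probability}.\tag{D.1}$$
It suffices to prove the conclusion along subsequences on which $\gamma$ is bounded or tends to infinity.

**Step 1: Changing the batch size.** Fix $\ell>0$. Let $\gamma_\ell$, $\bar\gamma_\ell$ and $\Gamma_\ell$ refer to a batch of size $\lfloor K/\ell\rfloor$, with the same $\mu$ and $g$. We claim that
$$\limsup_n\ \bar\gamma/\bar\gamma_\ell\le C$$
for a constant $C$ independent of $\ell$. This is immediate if $\gamma$ is bounded.

Otherwise, cover a batch of size $K$ by at most $\ell+2$ batches of size $\lfloor K/\ell\rfloor$. The expected maximum of $k$ identically distributed variables exceeds their mean by at most $\sqrt k$ standard deviations. Lemma A.1 thus gives
$$\gamma\le\gamma_\ell+\sqrt{(\ell+2)(1+2\gamma_\ell)},$$
which proves the claim with $C=1$.

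**Step 2: The tail scale is $o(1/\bar\gamma)$.** Consider the event that one member of the new batch lies in $W_\ell$ and all the others lie outside $W_{2\ell}$. Its conditional probability does not depend on $g$ and tends to $e^{-2}$. On this event, $\Gamma_\ell\ge b_\ell-b_{2\ell}$. Lemma A.4(3) therefore gives
$$\limsup_n\ \mathbb P\big(\bar\gamma_\ell(b_\ell-b_{2\ell})>x\big)\le e^2\eta(x).$$
By (D.1), $(b_\ell-b_{2\ell})/a_n\to c_\xi\ell^{-\xi}$, where $c_\xi=(1-2^{-\xi})/\xi>0$. Using Step 1, for all $\ell,x>0$,
$$\limsup_n\ \mathbb P\big(\bar\gamma a_n>2Cx\,\ell^{\xi}/c_\xi\big)\le e^2\eta(x).$$
Since $\xi\ne0$, we can make $\ell^\xi$ arbitrarily small. Hence $\bar\gamma a_n\to0$ in probability.

**Step 3: A small margin forces a large cosine.** Return to the original batch. For large $L$, with probability close to one, it misses $W_{1/L}$ and has at least two members in $W_L$. In that case $\Gamma\le b_{1/L}-b_L$. By (D.1), $\Gamma=O_{\mathbb P}(a_n)$, and so $\bar\gamma\Gamma\to0$ in probability.

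Lemma A.4(1) now gives, for all $\varepsilon,h>0$,
$$\liminf_n\ \mathbb P(1-\chi\le\varepsilon)\ge e^{-h-h^2/2}.$$
Letting $h\to0$ proves Theorem 2.6. ∎

## E Asymptotics of the Top-1 Probability

Write $\lambda_1=1/(1-\rho)$ and $\Pi=\Pi_n$. Here $\lambda_0>0$, so $T_\Pi(x)\le e^{-\lambda_0x}$ for $x\ge0$. By monotonicity, the approximation in Theorem 2.4 is uniform on every half-line $[-R,\infty)$.

### E.1 Proof of Corollary 3.1

The function $H=-\log T_\Pi$ is a concave increasing bijection of $\mathbb R$, with $H'\in[\lambda_0,\lambda_1]$. Let $x_y=H^{-1}(y)$ and $\lambda(y)=H'(x_y)$. The function $\lambda(y)$ is nonincreasing, and it is Lipschitz uniformly in $\Pi$.

For $x\ge0$, put $z=H(x_y+x)-y$ and $\kappa(z)=\lambda(y)/\lambda(y+z)$. Concavity gives $z\le\lambda(y)x\le z\kappa(z)$. Therefore
$$0\le e^yT_\Pi(x_y+x)-e^{-\lambda(y)x}\le e^{-z}-e^{-z\kappa(z)}=\int_1^{\kappa(z)}zre^{-zr}\,\frac{dr}r\le(1+z)e^{-z}\log\kappa(z).$$
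Now $(1+z)e^{-z}=\int_z^\infty ue^{-u}du$, and $\kappa$ is nondecreasing. The last expression is thus at most
$$D_\Pi(y):=\int_0^\infty ue^{-u}\log\frac{\lambda(y)}{\lambda(y+u)}\,du.$$
Monotonicity of $\lambda$ gives $\int_{\mathbb R}\log\frac{\lambda(y)}{\lambda(y+u)}\,dy\le u\log(\lambda_1/\lambda_0)$. Hence
$$\int_{\mathbb R}D_\Pi(y)\,dy\le2\log(\lambda_1/\lambda_0).$$

By Theorem 2.4, $\gamma(b(Ke^y)-b)-x_y\to0$ in probability, uniformly for $|y|\le\log W$. On this range, therefore, $\Delta(Ke^y)\le D_\Pi(y)+o_{\mathbb P}(1)$ uniformly. Since $D_\Pi$ is uniformly Lipschitz, a Riemann sum proves the first claim.

For banks, fix $\varepsilon>0$ and $W>1$. The first claim holds for every sequence of isotropic $\rho$-banks with $N^\varepsilon\le K\le N^{1-\varepsilon}$, by Lemma A.5. The sum in that claim is bounded, so the estimate also holds in expectation, uniformly over these banks and batch sizes.

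Cover $[N^\varepsilon,N^{1-\varepsilon}]$ by at most $(1+o(1))\log N/(2\log W)$ windows $[K/W,WK]$. Use $\Delta\le1$ outside this interval. The limit superior in the second claim is then at most $2\varepsilon+\log\lambda_1/\log W$. Let $W\to\infty$ and $\varepsilon\to0$. ∎

### E.2 Proof of Theorem 3.2

Let $f=-T_\Pi'$, and define
$$Z(\lambda)=\frac1K\sum_je^{\lambda t_j},\qquad S(x)=\frac1K\sum_jT_\Pi(x-t_j),\qquad q_i=\frac1K\int_{\mathbb R}f(x-t_i)\,e^{-S(x)}\,dx.$$
The function $S$ decreases from $\infty$ to $0$, so $\sum_iq_i=\int(-S')e^{-S}=1$. Expanding $f$ gives
$$q_i=\int\frac{e^{\lambda t_i}}{\sum_je^{\lambda t_j}}\,\omega_n(d\lambda),\qquad\omega_n(d\lambda)=Z(\lambda)\Big(\int_{\mathbb R}\lambda e^{-\lambda x-S(x)}dx\Big)\Pi(d\lambda).$$
Summing over $i$ shows that $\omega_n$ is a probability measure.

Given $g$, the variables $X_i=\gamma(U(V_i)-b)$ are i.i.d. with survival function $T_n/K$. Fix $D>0$. By Theorem 2.4, uniformly in $i$ and $|x|\le D$,
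$$\prod_{j\ne i}\mathbb P(X_j+t_j<x\mid g)=e^{-S(x)}+o_{\mathbb P}(1).$$
Integrate this over $[-D,D]$ against the law of $X_i+t_i$. Because $e^{-S}$ is bounded and monotone, integration by parts lets us replace $T_n$ by $T_\Pi$. Uniformly in $i$, we obtain
$$\mathbb P(I=i\mid g)\ge\frac1K\int_{-D}^Df(x-t_i)\,e^{-S(x)}\,dx-\frac{o_{\mathbb P}(1)}K.$$
The main terms are at most $q_i$. Their sum is $e^{-S(D)}-e^{-S(-D)}$, which tends to $1$ as $D\to\infty$, uniformly in $\Pi$ and the offsets. Both $(q_i)$ and $(\mathbb P(I=i\mid g))$ sum to one, so their $\ell_1$ distance tends to $0$ in probability.

Finally, suppose that $\Delta(K)\to0$ in probability. Then $T_{\Pi_n}$ approaches the family of exponential functions on $[0,\infty)$. By compactness and uniqueness of Laplace transforms, $\Pi_n$ approaches the set of point masses on $[\lambda_0,\lambda_1]$. We may therefore replace $\Pi_n$ by a point mass in Theorem 2.4. The measure $\omega_n$ is then the same point mass. ∎
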